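# The Optimal Convergence Rate of Synchronous RVI Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of synchronous relative value iteration (RVI) Q-learning in weakly communicating Markov decision processes. The best known guarantee for the last greedy policy is $\tilde O(n^{-1/6})$ after $n$ updates, with constants that depend on the process only through a hitting-time parameter and the logarithm of its size. Whether any choice of step sizes improves this rate was open. We prove that a parameter-free schedule achieves $\tilde O(n^{-1/4})$, and that no fixed deterministic sequence of step sizes achieves a better exponent. The upper bound follows from a new residual bound for the stochastic Krasnosel'skii–Mann iteration of convex, order-preserving maps.

**Keywords:** Reinforcement learning, average reward, Q-learning, stochastic approximation, non-expansive maps.

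## 1 Introduction

In average-reward reinforcement learning, an agent seeks a policy that maximises its long-run reward per step. The basic model-free algorithm for this task is RVI Q-learning (Abounadi et al., 2001), which converges in every weakly communicating Markov decision process (Wan et al., 2024).

Its rate of convergence is less well understood. Without discounting, the Bellman operator is only non-expansive, and its fixed points may form a set of high dimension. Errors caused by sampling therefore need not be forgotten. Bravo and Cominetti (2024) obtained the rate $n^{-1/10+\epsilon}$ for unichain processes. Kar et al. (2026b) improved this to $\tilde O(n^{-1/6})$ for all weakly communicating processes, using step sizes of order $n^{-2/3}$, and showed that the bound is tight for those step sizes. They left open whether $n^{-1/6}$ is optimal over all choices of step sizes.

We show that it is not. With step sizes of order $n^{-1/2}$, both the Bellman residual and the suboptimality of the last greedy policy are $\tilde O(n^{-1/4})$ with high probability (Theorem 13). The number of updates needed for an $\varepsilon$-optimal policy thus falls from $\tilde O(\varepsilon^{-6})$ to $\tilde O(\varepsilon^{-4})$, with no change to the update rule. We also show that every fixed deterministic sequence of step sizes has worst-case error $\Omega(n^{-1/4})$ for infinitely many $n$ (Theorem 14).

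Section 2 recalls the setting. Section 3 isolates the structure of the update that we use, and explains why earlier bounds stop at $n^{-1/6}$. Section 4 contains the main argument, a residual bound for constant step sizes. We apply it to RVI Q-learning in Section 5, and prove the lower bound in Section 6.

## 2 Background

Throughout, $\|\cdot\|$ is the maximum norm, and $\mathrm{sp}(x)=\max_i x_i-\min_i x_i$. Inequalities, squares and maxima of vectors are taken coordinatewise. A scalar that is added to or compared with a vector stands for the corresponding constant vector.

### 2.1 Average-Reward Markov Decision Processes

A Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(\cdot|s,a)$, and rewards $r(s,a,s')\in[0,1]$. We assume that it is *weakly communicating*. This means that there is a closed set $\mathcal S_c$ in which any state can be reached from any other under some policy, and that the remaining states are transient under every stationary policy. Following Kar et al. (2026b), we define
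$$
D=\max\Big\{\max_{s\ne s'\in\mathcal S_c}\min_\pi\mathbb E^\pi_s[\tau_{s'}],\ \max_{s\notin\mathcal S_c}\max_\pi\mathbb E^\pi_s[\tau_{\mathcal S_c}]\Big\},
$$
where $\tau$ denotes a hitting time, $\pi$ ranges over stationary deterministic policies, and an empty maximum is zero.

Let $J(\pi)$ be the average reward of $\pi$ from its worst initial state, and let $J^*$ be the optimal average reward. The centred Bellman operator and its *residual* are
$$
(TQ)(s,a)=\sum_{s'}P(s'|s,a)\Big(r(s,a,s')-J^*+\max_{b}Q(s',b)\Big),\qquad \Delta(Q)=TQ-Q .
$$
The operator $T$ has a fixed point $Q^*$ (Puterman, 1994, Chapters 8 and 9).

The residual controls both the greedy policy and the span of $Q$. The first fact is classical. The second is a version of the observation by which Kar et al. (2026b) bound the sampling noise. Both are proved in Appendix A.1.

**Lemma 1.** *For every $Q$ and every deterministic policy $\pi$ greedy with respect to $Q$,*
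$$
J^*-J(\pi)\le\|\Delta(Q)\|,\qquad \mathrm{sp}(Q)\le(3D+1)\big(1+\|\Delta(Q)\|\big).
$$

### 2.2 RVI Q-Learning

At step $k$, synchronous RVI Q-learning draws an independent next state $Y=Y_k(s,a)\sim P(\cdot|s,a)$ for every pair $(s,a)$, and sets
$$
Q_k(s,a)=(1-\alpha_k)Q_{k-1}(s,a)+\alpha_k\Big(r(s,a,Y)-\phi(Q_{k-1})+\max_bQ_{k-1}(Y,b)\Big). \tag{1}
$$
Here $\alpha_k\in(0,1]$ is a step size, and $\phi$ is a real-valued normalising function. We write $\pi_n$ for a deterministic policy greedy with respect to $Q_n$.

Changing $\phi$ shifts each iterate by a constant vector. This affects neither its residual, its span nor its greedy policies. We may therefore take $\phi\equiv J^*$ in the analysis, and our results hold for every $\phi$.

## 3 Stochastic Krasnosel'skii–Mann Iteration

### 3.1 Convex Topical Maps

With $\phi\equiv J^*$, the term in large parentheses in Equation (1) is a random map applied to $Q_{k-1}$. Each realisation of this map has the following properties.

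**Definition 2.** A map $G:\mathbb R^d\to\mathbb R^d$ is *topical* if $x\le x'$ implies $Gx\le Gx'$, and $G(x+c)=Gx+c$ for all scalars $c$. It is *convex* if each of its coordinates is a convex function.

For either sign $\omega\in\{+1,-1\}$ and any scalar $c$, a topical map satisfies
$$
\omega(x-x')\le c\quad\Longrightarrow\quad\omega(Gx-Gx')\le c . \tag{2}
$$
In particular, it is non-expansive. Compositions and averages of topical maps are topical.

If $G$ is also convex, every subgradient of one of its coordinates is a probability vector. To see this, apply the subgradient inequality at $x$ to the points $x-e_i$ and $x\pm1$.

We first work under the following assumption. Its noise bound will be removed for RVI Q-learning in Section 5.

**Assumption 3.** The maps $\hat T_1,\hat T_2,\dots$ are i.i.d., and take finitely many values, each a convex topical map on $\mathbb R^d$. Their mean $T$ satisfies $\|\hat T_kx-Tx\|\le\sigma$ for all $x$, where $\sigma>0$.

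We again write $\Delta(x)=Tx-x$. The stochastic Krasnosel'skii–Mann iteration with constant step size $\alpha$ is
$$
x_k=f_k(x_{k-1}),\qquad f_k(x)=(1-\alpha)x+\alpha\hat T_kx . \tag{3}
$$
We say that a block of $k$ steps has *duration* $\alpha k$.

### 3.2 A Motivating Example

Earlier analyses treat Equation (3) as a deterministic iteration with arbitrary errors of size about $\sqrt\alpha$. Over $N$ steps, such errors can move the iterate by $\alpha^{3/2}N$. The resulting residual bound has order
$$
\frac{1+\alpha^{3/2}N}{\sqrt{\alpha N}},
$$
which is at best $N^{-1/6}$. A displacement of this size does occur.

**Example 4.** Let $d=2$ and $(\hat T_kx)(i)=\max\{x(1),x(2)\}+\zeta_k(i)$, where the $\zeta_k(i)$ are independent random signs. Start from $x_0=0$. The difference $x_k(1)-x_k(2)$ is an autoregressive process, whose mean absolute value has order $\sqrt\alpha$ once $k\ge1/\alpha$. At each step, the average of the two coordinates increases in expectation by $\alpha|x_k(1)-x_k(2)|/2$. The iterate therefore travels a distance of order $\alpha^{3/2}N$. Its residual, however, has norm $|x_k(1)-x_k(2)|$, which stays of order $\sqrt\alpha$.

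In this example the noise moves the iterate a long way, but at a low and steady speed. We will therefore bound the speed of the mean iterate, using the fact that the noise has the same law at every step.

## 4 Convergence with a Constant Step Size

**Theorem 5.** *Suppose that Assumption 3 holds. Let $\alpha=1/m$ for an integer $m\ge2$, let $1\le N\le m^3$ and $p\in(0,1)$, and put*
$$
\delta=\sigma\sqrt{8\alpha\log(12dN^3/p)} .
$$
*For any $x_0,y\in\mathbb R^d$, with probability at least $1-p$,*
$$
\|\Delta(x_N)\|\le\|\Delta(y)\|+\frac{46\,\|x_0-y\|}{\sqrt{\alpha N}}+440\,\delta\log_2^2(2+\alpha N).
$$

When $y$ is a fixed point of $T$, the bound has order $(\alpha N)^{-1/2}+\sqrt\alpha$ up to logarithms. When $y=x_0$, it says that the residual cannot grow by much. We use both cases later.

We treat the two signs of the residual separately. Fix $\omega\in\{+1,-1\}$, and for $\rho\ge0$ call $y$ a *$\rho$-point* if $\omega\Delta(y)\le\rho$. The proof follows the distance from the iterate to the set of $\rho$-points, while allowing $\rho$ to increase slowly. It alternates between two statements.

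- If the mean iterate moves slowly, then the iterate is close to a $\rho$-point with $\rho$ small (Lemma 8).
- If the iteration starts close to a $\rho$-point, then after some time its mean moves slowly (Proposition 12).

Applying these on blocks of geometrically decreasing duration reduces the distance to $O(\delta)$.

### 4.1 Controlling the Noise

A *run* is a sequence $z_k=f_k(z_{k-1})$ with a deterministic starting point $z_0$. Since the maps are i.i.d., any statement about runs also applies, conditionally on the past, to a run started at a later step. Define the topical maps
$$
g(x)=x+\alpha\Delta(x),\qquad F_k(x)=\mathbb E[f_k\circ\dots\circ f_1(x)] .
$$
By Equation (2), $g$ maps $\rho$-points to $\rho$-points. Note also that $\Delta$ is 2-Lipschitz.

For a run $z$, put $M_k=\hat T_kz_{k-1}-Tz_{k-1}$, so that
$$
z_k-z_{k-1}=\alpha\Delta(z_{k-1})+\alpha M_k . \tag{4}
$$
As in Bravo and Cominetti (2024), we subtract an averaged noise process. Let $\xi_0=0$, and
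$$
\xi_k=(1-\alpha)\xi_{k-1}+\alpha M_k,\qquad w_k=z_k-\xi_k,\qquad \Xi_k=\|\xi_k\|+\alpha\sum_{l<k}\|\xi_l\| .
$$
Then $w_k=(1-\alpha)w_{k-1}+\alpha Tz_{k-1}$. Non-expansiveness of $T$ and $g$ gives
$$
\|w_k-g(w_{k-1})\|\le\alpha\|\xi_{k-1}\|,\qquad\|z_k-g^k(z_0)\|\le\Xi_k . \tag{5}
$$

**Definition 6.** A run is *good* if $\|\xi_k\|\le\delta$ and $\|z_k-F_k(z_0)\|\le\delta\sqrt{\alpha k}$ for all $k\le N$.

The next lemma follows from Azuma's inequality; see Appendix A.2.

**Lemma 7.** *A run is good with probability at least $1-q$, where $q=p/(3N^2)$. Moreover, $\mathbb E\,\Xi_k\le\delta(1+\alpha k)$ for every $k$.*

Suppose that $z_0$ is a $\rho$-point. Then $\omega(g^h(z_0)-z_0)\le\alpha h\rho$, so $\omega(z_h-z_0)\le\alpha h\rho+\Xi_h$. Since $F_{k+h}(z_0)=\mathbb E F_k(z_h)$, Equation (2) and Lemma 7 give
$$
\omega\big(F_{k+h}(z_0)-F_k(z_0)\big)\le\alpha h(\rho+\delta)+\delta\qquad\text{for all }k,h\ge0. \tag{6}
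$$

### 4.2 From Slow Means to Approximate Fixed Points

We construct $\rho$-points by taking an envelope of the recent trajectory.

**Lemma 8.** *Let $0\le b<c\le N$ be integers with $\alpha(c-b)\ge\max\{1,\alpha c/2\}$. Suppose that*
$$
\omega\big(F_c(z_0)-F_k(z_0)\big)\le\alpha(c-k)\rho+\delta\qquad\text{for }b\le k\le c .
$$
*Then there is a point $y$, determined by $f_1,\dots,f_c$, with the following property. Whenever the run is good, $y$ is a $(\rho+9\delta)$-point and $\|y-z_c\|\le6\delta\sqrt{\alpha c}$.*

**Proof.** Take $\omega=-1$. The other sign follows by reversing the order on vectors, and replacing the maximum below by a minimum. Put $t=\alpha c\ge1$ and $\rho'=\rho+8\delta$, and define
$$
y=\max_{b<k\le c}\big(w_k-\alpha(c-k)\rho'\big).
$$
On a good run, for $b\le k\le c$ we have $w_k-w_c\le\alpha(c-k)\rho+3\delta+2\delta\sqrt t$. Hence
$$
w_k-\alpha(c-k)\rho'\le w_c+5\delta\sqrt t-8\delta\alpha(c-k). \tag{7}
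$$
It follows that $w_c\le y\le w_c+5\delta\sqrt t$, which gives the distance bound.

The condition on $b$ implies $8\alpha(c-b)\ge5\sqrt t$. At $k=b$, the right-hand side of Equation (7) is therefore at most $w_c\le y$. Thus $w_k\le y+\alpha(c-k)\rho'$ for every $b\le k\le c$, including $k=b$. For $b<k\le c$, Equation (5) now gives
$$
w_k\le g(w_{k-1})+\alpha\delta\le g(y)+\alpha(c-k+1)\rho'+\alpha\delta .
$$
Subtracting $\alpha(c-k)\rho'$ and maximising over $k$ yields $y\le g(y)+\alpha(\rho'+\delta)$. This says that $-\Delta(y)\le\rho+9\delta$. ∎

### 4.3 Increments along Paths

To use convexity, we linearise the maps and propagate a probability vector backwards through the linearisations.

**Definition 9.** A *path* on $[b,c]$ consists of probability row vectors $\mu_b,\dots,\mu_c$ and affine maps $A_{b+1},\dots,A_c$. The linear part of $A_k$ is a stochastic matrix $W_k$, and we require
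$$
A_kx\le\hat T_kx\ \text{ for all }x,\qquad\mu_{k-1}=(1-\alpha)\mu_k+\alpha\mu_kW_k .
$$
Put $\nu_k=\mu_k$ if $\omega=+1$, and $\nu_k=\mu_{k-1}$ if $\omega=-1$. The *increment* and *slack* of a run along the path are
$$
I(z)=\sum_{k=b+1}^c\langle\nu_k,z_k-z_{k-1}\rangle,\qquad
\Gamma(z)=\alpha\sum_{k=b+1}^c\langle\mu_k,\hat T_kz_{k-1}-A_kz_{k-1}\rangle\ge0 .
$$

A path may depend on all of the random maps, including future ones. Both $I$ and $\Gamma$ are additive over consecutive intervals, and $\|\nu_k-\mu_k\|_1\le2\alpha$.

No path can collect much noise. Indeed,
$$
\alpha\langle\mu_k,M_k\rangle=\langle\mu_k,\xi_k\rangle-\langle\mu_{k-1},\xi_{k-1}\rangle+\alpha\langle\mu_kW_k,\xi_{k-1}\rangle .
$$
Summing, and using $|\langle\nu_k-\mu_k,M_k\rangle|\le2\alpha\sigma\le\delta$, we obtain
$$
\Big|\alpha\sum_{k=1}^c\langle\nu_k,M_k\rangle\Big|\le\Xi_c+\delta\alpha c \tag{8}
$$
for every path on $[0,c]$.

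The next lemma compares two runs driven by the same maps. Its bound grows with the square root of the duration. The proof is a deterministic energy estimate, given in Appendix A.3.

**Lemma 10.** *Let $z$ and $z'$ follow Equation (3) on $[b,c]$ with the same maps, and let $\|z_b-z'_b\|\le R$. Suppose that $t=\alpha(c-b)$ lies in $[1,m^2]$. Then every path on $[b,c]$ satisfies*
$$
\Gamma(z')\le\Gamma(z)+2R,\qquad|I(z)-I(z')|\le\sqrt t\,\big(10R+\Gamma(z)\big).
$$

We now bound the increment of a run that starts at a $\rho$-point. Halfway through the run, we compare it with a new run started at the point supplied by Lemma 8. Repeating this at every dyadic scale costs $O(\delta)$ per unit of duration at each scale.

**Proposition 11.** *Let $z_0$ be a $\rho$-point, and let $j\ge0$ be an integer with $m2^j\le N$. With probability at least $1-2^jq$, the run is good and every path on $[0,m2^j]$ satisfies*
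$$
\omega I(z)\le2^j\big(\rho+(53j+7)\delta\big)+3\cdot2^{j/2}\,\Gamma(z).
$$

**Proof.** We use induction on $j$, simultaneously for all $\rho$ and $z_0$.

For $j=0$, suppose that the run is good. Each $g^k(z_0)$ is a $\rho$-point, so Equation (5) gives $\omega\Delta(z_k)\le\rho+2\Xi_k\le\rho+4\delta$ for $k\le m$. Equations (4) and (8) then give $\omega I(z)\le\rho+7\delta$.

For $j\ge1$, put $t=2^{j-1}$, $c=mt$ and $\beta=53(j-1)+7$. By Equation (6), Lemma 8 applies with $b=0$ and with $\rho+\delta$ in place of $\rho$. It supplies a point $y$ determined by the first $c$ maps. If $z$ is good, then $y$ is a $(\rho+10\delta)$-point within distance $R=6\delta\sqrt t$ of $z_c$. Let $z'$ be the run started from $y$ at step $c$.

Apply the induction hypothesis to $z$ on $[0,c]$. Apply it also to $z'$ on $[c,2c]$, conditionally on the first $c$ maps, whenever $y$ is a $(\rho+10\delta)$-point. With probability at least $1-2^jq$, the run $z$ is good and both conclusions hold.

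On this event take any path on $[0,2c]$, and use subscripts 1 and 2 for its halves. The first half satisfies
$$
\omega I_1(z)\le t(\rho+\beta\delta)+3\sqrt t\,\Gamma_1(z).
$$
For the second half, Lemma 10 applies because $t\le\alpha N\le m^2$. It gives
$$
\begin{aligned}
\omega I_2(z)&\le\omega I_2(z')+\sqrt t\,\big(10R+\Gamma_2(z)\big)\\
&\le t\big(\rho+(\beta+10)\delta\big)+3\sqrt t\,\big(\Gamma_2(z)+2R\big)+\sqrt t\,\big(10R+\Gamma_2(z)\big)\\
&=t\big(\rho+(\beta+106)\delta\big)+4\sqrt t\,\Gamma_2(z).
\end{aligned}
$$
Adding the two bounds, and using $4\sqrt t\le3\sqrt{2t}$, completes the induction. ∎

### 4.4 The Speed of the Mean

The expectations $F_{h+1}$ and $F_h$ differ by one random map. Since the maps are i.i.d., that map can be placed anywhere in the composition. Averaging over its position bounds the speed of the mean by an increment along a path.

**Proposition 12.** *Let $x_0$ be within distance $R$ of a $\rho$-point, and let $j\ge0$ be an integer with $m2^j\le N$. Then, for every $h\ge m2^j$,*
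$$
\omega\big(F_{h+1}(x_0)-F_h(x_0)\big)\le\alpha\Big(\rho+16R\,2^{-j/2}+(53j+11)\delta\Big).
$$

**Proof.** Put $t=2^j$ and $c=mt$, and fix a coordinate $i$. Let $x$ be the run from $x_0$. Set $H=h+1$ if $\omega=+1$, and $H=h$ if $\omega=-1$.

Using a fixed rule to select subgradients, choose affine maps $A_k\le\hat T_k$ with $A_kx_{k-1}=\hat T_kx_{k-1}$. Together with $\mu_H=e_i$, they define a path on $[0,H]$ along which $x$ has zero slack. For any $x'$ we have
$$
f_k(x')-x_k\ge(1-\alpha)(x'-x_{k-1})+\alpha W_k(x'-x_{k-1}).
$$
The matrices $W_k$ are non-negative, so these inequalities can be composed:
$$
\big(f_H\circ\dots\circ f_{k+1}(x')\big)(i)\ge x_H(i)+\langle\mu_k,x'-x_k\rangle . \tag{9}
$$
Below, $I$ and $\Gamma$ refer to the restriction of this path to $[0,c]$.

*Deleting a map.* Let $\omega=+1$ and $1\le k\le c$. Omitting $f_k$ leaves $h$ i.i.d. maps. Equation (9) with $x'=x_{k-1}$ therefore gives
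$$
F_h(x_0)(i)\ge F_{h+1}(x_0)(i)-\mathbb E\langle\mu_k,x_k-x_{k-1}\rangle .
$$

*Inserting a map.* Let $\omega=-1$ and $1\le k\le c$. Insert an independent copy $\tilde f$ of $f_1$ just before $f_k$. This copy is independent of $\mu_{k-1}$ and $x_{k-1}$. Equation (9), at index $k-1$ and with $x'=\tilde f(x_{k-1})$, gives
$$
F_{h+1}(x_0)(i)\ge F_h(x_0)(i)+\alpha\,\mathbb E\langle\mu_{k-1},\Delta(x_{k-1})\rangle .
$$

Now average over $k$. In the second case, also use Equations (4) and (8) and Lemma 7. For either sign we obtain
$$
\omega\big(F_{h+1}(x_0)-F_h(x_0)\big)(i)\le\frac1c\Big(\mathbb E[\omega I(x)]+3\delta t\Big). \tag{10}
$$

*Bounding the increment.* Let $z$ be the run from the given $\rho$-point, driven by the same maps as $x$. Since $\Gamma(x)=0$, Lemma 10 gives
$$
\Gamma(z)\le2R,\qquad\omega I(x)\le\omega I(z)+10R\sqrt t .
$$
By Proposition 11, with probability at least $1-tq$,
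$$
\omega I(z)\le t\big(\rho+(53j+7)\delta\big)+6R\sqrt t .
$$
On the remaining event we use the bound $\|z_k-g^k(z_0)\|\le\alpha k\sigma$, which always holds by Equation (4). It gives $\omega I(z)\le t(\rho+3\sigma t)$. Since $t\le\alpha N$, we have $3\sigma t\cdot tq\le\sigma\alpha^2\le\delta$. Hence
$$
\mathbb E[\omega I(x)]\le t\big(\rho+(53j+8)\delta\big)+16R\sqrt t .
$$
Substituting into Equation (10), with $t/c=\alpha$, proves the claim. ∎

### 4.5 Proof of Theorem 5

Put $\rho=\|\Delta(y)\|$ and $R=\|x_0-y\|$. The point $y$ is a $\rho$-point for both signs.

If $N<4m$ and the run is good, Equation (5) gives $\|x_N-g^N(y)\|\le R+5\delta$. Then $\|\Delta(x_N)\|\le\rho+2R+10\delta$, which implies the claim.

Otherwise, choose $K\ge0$ with $4m2^K\le N<8m2^K$. Define
$$
n_{K+1}=0,\qquad n_j=N-2m(2^j-1)\quad\text{for }0\le j\le K .
$$
Stage $j$ runs from step $n_{j+1}$ to step $n_j$, and its length lies between $2m2^j$ and $8m2^j$. With probability at least $1-(K+1)q\ge1-p$, the runs started from $x_{n_{j+1}}$ at step $n_{j+1}$ are all good. We work on this event, which does not depend on $\omega$.

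Suppose that $x_{n_{j+1}}$ is within distance $R_{j+1}$ of a $\rho_{j+1}$-point. This holds for $j=K$ with $R_{K+1}=R$ and $\rho_{K+1}=\rho$. Proposition 12 verifies the hypothesis of Lemma 8, with $b=m2^j$ and with $c$ the length of stage $j$. Therefore $x_{n_j}$ is within distance $R_j$ of a $\rho_j$-point, where
$$
R_j=6\delta\sqrt{8\cdot2^j},\qquad\rho_j=\rho_{j+1}+16R_{j+1}2^{-j/2}+(53j+20)\delta .
$$
The term $16R_{j+1}2^{-j/2}$ is at most $46R/\sqrt{\alpha N}$ for $j=K$, and equals $384\delta$ for $j<K$. Since $n_0=N$ and $2R_0\le34\delta$,
$$
\omega\Delta(x_N)\le\rho_0+2R_0\le\rho+\frac{46R}{\sqrt{\alpha N}}+440(K+1)^2\delta .
$$
This holds for both signs, and $K+1\le\log_2(\alpha N)$. ∎

## 5 Convergence of RVI Q-Learning

We use a schedule that halves the step size whenever the step count quadruples:
$$
\alpha_k=2^{-j}\qquad\text{for }4^j\le k<4^{j+1}. \tag{11}
$$
It lies within a factor of two of $k^{-1/2}$, and requires no knowledge of the MDP or of the number of updates.

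**Theorem 13.** *There is an absolute constant $C$ with the following property. Run RVI Q-learning on a weakly communicating MDP with the step sizes in Equation (11), from any $Q_0$ and with any $\phi$. For $n\ge1$ and $p\in(0,1)$, put*
$$
\Lambda=\log\frac{3n|\mathcal S||\mathcal A|(1+\mathrm{sp}(Q_0))}{p},\qquad\kappa=\frac{C(1+D)\Lambda^{5/2}}{n^{1/4}} .
$$
*Then $J^*-J(\pi_n)\le\kappa$ with probability at least $1-p$. If $\kappa\le1$, then on the same event $\|\Delta(Q_n)\|\le\kappa$.*

The noise in Equation (1) grows with the span of the iterate, so Assumption 3 does not hold directly. We truncate the maps in a way that keeps them convex and topical, and show that the truncation is never active.

**Proof.** Suboptimality is at most 1. By Lemma 1, it therefore suffices to prove the residual bound when $\kappa\le1$. Put $\eta=\kappa/6$, and take $\phi\equiv J^*$.

An update increases the span by at most $\alpha_k\le1$, and $\|\Delta(Q)\|\le1+\mathrm{sp}(Q)$. Every residual up to step $n$ thus has norm at most $E=1+\mathrm{sp}(Q_0)+n$. Let $\ell=\lceil\log_2(nE)\rceil\le4\Lambda$.

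*A single block.* Consider $N\le\min\{m^3,n\}$ consecutive updates with step size $1/m$, where $m\ge\max\{2,\sqrt n/4\}$. Condition on the past. Let $\varepsilon$ and $\varepsilon'$ be the residual norms at the start and end of the block. We claim that, except with probability $Np/n$,
$$
\varepsilon'\le\varepsilon+\eta(1+\varepsilon),\qquad\text{and}\qquad\varepsilon'\le\eta(1+\varepsilon)\ \text{ if }N\ge m^2/\ell. \tag{12}
$$

Put $B=2(3D+1)(1+\varepsilon)+1$, and define
$$
(\hat T^B_kQ)(s,a)=r(s,a,Y)-J^*+\max\Big\{\max_bQ(Y,b),\ \max_{s',b}Q(s',b)-B\Big\},
$$
where $Y=Y_k(s,a)$. These maps satisfy Assumption 3 with $\sigma=1+B$. They agree with the original maps wherever $\mathrm{sp}(Q)\le B$. Write $\Delta^B$ for the residual of their mean, and $x_0,\dots,x_N$ for their iterates from the start of the block.

By Lemma 1, both $x_0$ and $Q^*$ have span at most $B$. Hence $\|\Delta^B(x_0)\|=\varepsilon$. Also, the translate $y^*$ of $Q^*$ with the same largest entry as $x_0$ satisfies $\Delta^B(y^*)=0$ and $\|x_0-y^*\|\le B$.

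Apply Theorem 5 with failure probability $p/(2n)$: once at each horizon $k\le N$ with $y=x_0$, and once at horizon $N$ with $y=y^*$. In each application the last term of the bound is $O(B\Lambda^{5/2}/\sqrt m)$. If $N\ge m^2/\ell$, the middle term for $y^*$ is at most $46B\sqrt{\ell/m}$. For $C$ large enough, each of these is at most $\eta(1+\varepsilon)/2$. This proves Equation (12) for the truncated iteration, and also shows that
$$
1+\|\Delta^B(x_k)\|\le2(1+\varepsilon)\qquad\text{for all }k\le N.
$$

If $\mathrm{sp}(x_k)\le B$, then $\Delta^B(x_k)=\Delta(x_k)$, and Lemma 1 improves the span bound to $B-1$. The next update is then an untruncated one, and $\mathrm{sp}(x_{k+1})\le B$. By induction, the truncated and original iterations coincide, as do their residuals. This proves the claim.

*Combining blocks.* Let $4^j\le n<4^{j+1}$ and $m=2^{j-1}>\sqrt n/4$. Since $\kappa\le1$, taking $C$ large ensures that $m\ge\max\{3,\ell\}$. The $3m^2$ updates before update $4^j$ have step size $1/m$. At the end of this stretch, take $\ell$ consecutive blocks of length $\lceil m^2/\ell\rceil$. Applying the second part of Equation (12) to each gives
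$$
\|\Delta(Q_{4^j-1})\|\le2\eta+2^{-\ell}E\le2\eta+1/n\le3\eta .
$$
The remaining updates, at most $3\cdot4^j\le(2^j)^3$ in number, form one block with step size $2^{-j}$. The first part of Equation (12) gives
$$
\|\Delta(Q_n)\|\le3\eta+\eta(1+3\eta)\le\kappa .
$$
The blocks are disjoint, so the total failure probability is at most $p$. ∎

## 6 Optimality of the Rate

Fix a deterministic sequence $(\alpha_k)_{k\ge1}$ in $(0,1]$ and any rule for breaking ties, and start from $Q_0=0$. Let $\mathcal E_n$ be the supremum of $\mathbb E[J^*-J(\pi_n)]$ over weakly communicating MDPs with $D\le4$ and $|\mathcal S|,|\mathcal A|\le n$. For the schedule in Equation (11), Theorem 13 with $p=1/n$ gives $\mathcal E_n=O(n^{-1/4}\log^{5/2}n)$.

**Theorem 14.** *For every such sequence, $\mathcal E_n>n^{-1/4}/300$ for infinitely many $n$.*

Small steps forget the initial condition slowly, while large steps leave noise in the last iterate. The first effect is quantified by the following known result.

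**Proposition 15** (Kar et al., 2026b, Theorem 2.5). *Suppose that $\sum_{k\le n}\alpha_k\ge100$, and let $t_n=\sum_{k\le n}\alpha_k(1-\alpha_k)$. There is a deterministic communicating MDP with rewards in $[0,1]$, $D=1$ and $|\mathcal S|=|\mathcal A|=2\lceil8\sqrt{1+t_n}\rceil+1$ in which, from $Q_0=0$, every greedy policy satisfies $J^*-J(\pi_n)\ge1/(288\sqrt{1+t_n})$.*

For the second effect, define $v_0=0$ and $v_k=(1-\alpha_k)^2v_{k-1}+\alpha_k^2$.

**Lemma 16.** *For $n\ge3$, we have $\mathcal E_n\ge3\sqrt{v_n}/256$.*

**Proof.** Let $\lambda_k=\alpha_k\prod_{k<l\le n}(1-\alpha_l)$, so that $\sum_k\lambda_k\le1$ and $\sum_k\lambda_k^2=v_n$. Put $\varepsilon=\sqrt{v_n}/4$.

Take states $0,1,2$ and actions $a,b$. From states 1 and 2, both actions lead to state 0 with reward zero. From state 0, both lead to state 1 or 2 with equal probability. There, action $a$ pays $1/2+\varepsilon$, while action $b$ pays 1 if the next state is 1 and zero otherwise. This MDP has $D=4$, and choosing $b$ at state 0 loses $\varepsilon/2$ in average reward.

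States 1 and 2 always have identical estimates. Therefore
$$
Q_n(0,b)-Q_n(0,a)\ge Z/2-\varepsilon,\qquad Z=\sum_k\lambda_k\zeta_k,
$$
where the $\zeta_k$ are independent random signs. We have $\mathbb EZ^2=v_n$ and $\mathbb EZ^4\le3v_n^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z>\sqrt{v_n}/2)\ge3/32$. On this event, $b$ is the only greedy action at state 0. ∎

**Proof of Theorem 14.** Suppose first that $\sum_{k\ge1}\alpha_k\le100$. Take two states, each with the actions *stay* and *switch*. Switching pays zero. Staying pays $1$ in the first state and $1-1/200$ in the second. While staying is greedy, the two state values differ by at most $\sum_k\alpha_k/200\le1/2$. By induction, staying is the only greedy action in both states after every update. Hence $\mathcal E_n\ge1/200$ for all $n\ge2$.

Now let $\sum_{k\ge1}\alpha_k>100$, and suppose for a contradiction that $\mathcal E_n\le n^{-1/4}/300$ for all large $n$. Lemma 16 gives $v_n\le\theta^2n^{-1/2}$ for such $n$, where $\theta=256/900$. The recursion for $v_k$ implies
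$$
\alpha_k^2\le v_k-v_{k-1}+2\alpha_kv_{k-1}\le v_k-v_{k-1}+\alpha_k^2/2+2v_{k-1}^2 .
$$
Thus, for large $n$,
$$
\sum_{k=n+1}^{2n}\alpha_k^2\le2v_{2n}+4\theta^4\le9\theta^4,\qquad\text{and so}\qquad\sum_{k=n+1}^{2n}\alpha_k\le3\theta^2\sqrt n .
$$
Summing over dyadic intervals gives $1+t_n\le9\theta^2\sqrt n$ for all large powers of two $n$. For these $n$, the MDP of Proposition 15 has at most $n$ states and actions. It follows that
$$
\mathcal E_n\ge\frac{n^{-1/4}}{864\,\theta}>\frac{n^{-1/4}}{300},
$$
a contradiction. ∎

## 7 Related Work

*Average-reward Q-learning.* Abounadi et al. (2001) introduced RVI Q-learning, and Wan et al. (2024) extended its asymptotic analysis to weakly communicating MDPs. The closest work to ours is that of Kar et al. (2026b), who pose the question answered here. We use their parameter $D$, their idea of bounding the noise through the residual, and their deterministic lower bound. Faster rates have been obtained under span contraction (Chen, 2025), and Kar et al. (2026a) report an $O(1/n)$ rate for RVI Q-learning. By Theorem 14, no fixed step-size sequence gives such a rate for the last greedy policy uniformly over the class studied here. Other algorithms can do better: Lee et al. (2025) use anchoring and recursive sampling to obtain sample complexity of order $\varepsilon^{-2}$.

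*Non-expansive iterations.* The residual bound of order $(\alpha N)^{-1/2}$ for the deterministic iteration in a general norm is due to Baillon and Bruck (1996), and was extended to variable step sizes by Cominetti et al. (2014). Bravo and Cominetti (2024) proved the rate $\tilde O(n^{-1/6})$ for the stochastic iteration with bounded noise variance. Their result allows arbitrary non-expansive maps and martingale noise. Theorem 5 gives a better rate under the additional structure of Assumption 3. Akian and Gaubert (2003) study the fixed points of convex topical maps.

*Hamilton–Jacobi equations.* Two of our tools have counterparts in this literature. The envelope in Lemma 8 is a one-sided sup-convolution in time (see Crandall et al., 1992). Paths and the energy estimate of Lemma 10 are a discrete form of the nonlinear adjoint method (Evans, 2010). Cagnetti et al. (2015) use that method to study large-time behaviour, by writing a time derivative as an average along the adjoint solution. Their equations are deterministic and autonomous. Our equation is autonomous only in law, which leads to the insertion and deletion argument and the two dyadic constructions in Section 4.

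## 8 Conclusion

For synchronous RVI Q-learning with a fixed deterministic sequence of step sizes, the optimal worst-case rate over weakly communicating MDPs with bounded hitting times is $n^{-1/4}$, up to logarithmic factors. Maximisation bias can carry the iterates a long way, but it adds only $\tilde O(\sqrt\alpha)$ to their residual.

Several questions remain. Theorem 14 does not cover schedules designed for one known horizon, and we have not shown that the dependence on $D$ is optimal. The upper bound uses identically distributed updates within each block, so asynchronous sampling needs a further argument. It also uses convexity, and we do not know whether Theorem 5 holds for the non-convex operators of zero-sum games.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $V(s)=\max_aQ(s,a)$ and $\varepsilon=\|\Delta(Q)\|$. Let $r_\pi$ and $P_\pi$ be the mean reward vector and transition matrix of the greedy policy. Then $r_\pi+P_\pi V-V\ge J^*-\varepsilon$. Averaging along the Markov chain of $\pi$ gives the first claim.

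Mean rewards differ from $J^*$ by at most 1, so for every $(s,a)$,
$$
\Big|Q(s,a)-\sum_{s'}P(s'|s,a)V(s')\Big|\le1+\varepsilon. \tag{13}
$$
Under any policy, the expected increase of $V$ in one step is therefore at most $1+\varepsilon$. Under the greedy policy, the same bound holds for the expected decrease.

For $s,s'\in\mathcal S_c$, optional stopping under a policy that reaches $s'$ from $s$ in expected time at most $D$ gives $V(s')-V(s)\le D(1+\varepsilon)$. For $s\notin\mathcal S_c$, run the greedy policy until it enters $\mathcal S_c$. This shows that $V(s)$ is within $D(1+\varepsilon)$ of an average of the values of $V$ on $\mathcal S_c$. Hence $\mathrm{sp}(V)\le3D(1+\varepsilon)$.

Finally, Equation (13) gives $\min V-(1+\varepsilon)\le Q\le\max V$, which proves the second claim. ∎

### A.2 Proof of Lemma 7

Put $L=\log(12dN^3/p)$. Each coordinate of $\xi_k=\sum_{l\le k}\alpha(1-\alpha)^{k-l}M_l$ is a sum of bounded martingale differences, whose squared bounds sum to at most $\sigma^2\alpha$. It is therefore sub-Gaussian with variance proxy $\sigma^2\alpha$. It exceeds $\delta$ in absolute value with probability at most $2e^{-L}$. Moreover,
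$$
\mathbb E\|\xi_k\|\le\sigma\sqrt{2\alpha\log(2d)}\le\delta,
$$
which gives the bound on $\mathbb E\,\Xi_k$.

For fixed $k$, the process $(F_{k-l}(z_l))_{l=0}^k$ is a martingale from $F_k(z_0)$ to $z_k$. Given $z_{l-1}$, any two possible values of $z_l$ are within distance $2\alpha\sigma$. Since $F_{k-l}$ is non-expansive, the martingale increments have norm at most $2\alpha\sigma$. By Azuma's inequality, a coordinate of $z_k-F_k(z_0)$ exceeds $\delta\sqrt{\alpha k}$ in absolute value with probability at most
$$
2\exp\big(-\delta^2/(8\alpha\sigma^2)\big)=2e^{-L}.
$$
A union bound over both conditions, all coordinates and all $k\le N$ gives failure probability at most $4dNe^{-L}=q$. ∎

### A.3 Proof of Lemma 10

Put $u_k=z_k-z'_k$. Non-expansiveness gives $\|u_k\|\le R$ and $\|u_k-u_{k-1}\|\le2\alpha R$. Define $\gamma_k=\hat T_kz_{k-1}-A_kz_{k-1}\ge0$, and define $\gamma'_k$ in the same way for $z'$. Then
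$$
u_k=\bar u_k+\alpha(\gamma_k-\gamma'_k),\qquad\bar u_k=(1-\alpha)u_{k-1}+\alpha W_ku_{k-1}. \tag{14}
$$
Since $\langle\mu_k,\bar u_k\rangle=\langle\mu_{k-1},u_{k-1}\rangle$, summing over $k$ gives
$$
|\Gamma(z)-\Gamma(z')|=|\langle\mu_c,u_c\rangle-\langle\mu_b,u_b\rangle|\le2R. \tag{15}
$$
This proves the first claim.

Let $\psi_k=W_ku_{k-1}-u_{k-1}$. By Jensen's inequality,
$$
\bar u_k^2=(1-\alpha)u_{k-1}^2+\alpha(W_ku_{k-1})^2-\alpha(1-\alpha)\psi_k^2
\le(1-\alpha)u_{k-1}^2+\alpha W_k(u_{k-1}^2)-\tfrac\alpha2\psi_k^2 .
$$
Both $u_k$ and $\bar u_k$ have norm at most $R$, so $u_k^2-\bar u_k^2\le2R\alpha(\gamma_k+\gamma'_k)$. Pairing these inequalities with $\mu_k$ gives
$$
\tfrac\alpha2\langle\mu_k,\psi_k^2\rangle\le\langle\mu_{k-1},u_{k-1}^2\rangle-\langle\mu_k,u_k^2\rangle+2R\alpha\langle\mu_k,\gamma_k+\gamma'_k\rangle .
$$
Summing and using Equation (15),
$$
\alpha\sum_k\langle\mu_k,\psi_k^2\rangle\le10R^2+8R\,\Gamma(z)\le\big(4R+\Gamma(z)\big)^2 .
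$$
The weights $\alpha\mu_k$ have total mass $t$. The Cauchy–Schwarz inequality therefore gives $\alpha\sum_k\langle\mu_k,|\psi_k|\rangle\le\sqrt t\,(4R+\Gamma(z))$.

Finally, Equation (14) gives
$$
I(z)-I(z')=\alpha\sum_k\langle\mu_k,\psi_k\rangle+\big(\Gamma(z)-\Gamma(z')\big)+\sum_k\langle\nu_k-\mu_k,u_k-u_{k-1}\rangle .
$$
The second term has absolute value at most $2R\le2R\sqrt t$. The third has absolute value at most $4\alpha Rt\le4R\sqrt t$, because $t\le m^2$. Adding the three bounds proves the second claim. ∎

## References

J. Abounadi, D. Bertsekas and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 2001.

M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Analysis*, 2003.

J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, 1996.

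M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 2024.

F. Cagnetti, D. Gomes, H. Mitake and H. V. Tran. A new method for large time behavior of degenerate viscous Hamilton–Jacobi equations with convex Hamiltonians. *Annales de l'Institut Henri Poincaré C*, 2015.

Z. Chen. Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes. arXiv preprint, 2025.

R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 2014.

M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 1992.

L. C. Evans. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Archive for Rational Mechanics and Analysis*, 2010.

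A. Kar, S. Chandak, R. Singh and S. Bhatnagar. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676, 2026a.

A. Kar, S. Chandak, R. Singh and S. Bhatnagar. Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720, 2026b.

J. Lee, M. Bravo and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. In *International Conference on Machine Learning*, 2025.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Y. Wan, H. Yu and R. S. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv preprint, 2024.
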